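# Composite Robustness in System Identification: A Short Proof by Local Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system driven by persistent noise and intermittent attacks can be identified from one trajectory by an $\ell_1$ fit, a residual filter, and least squares on the retained samples. The main theorem of Kim and Lavaei bounds the error of this two-stage estimator. In this paper, we give a short, self-contained proof. Every estimate that must hold uniformly over the parameter comes from one lemma, which follows from Markov's and Jensen's inequalities. The proof also sharpens the bound: the bias from discarding clean samples decays like a Gaussian tail in the filtering threshold. When attacks are very rare, the original condition on the trajectory length lacks a term depending on the confidence level. We add such a term and show that the theorem is false without one.

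## I. Introduction

The disturbances acting on a control system are often of two kinds. *Noise* is present at every step and averages out. *Attacks* are occasional, but an adversary can use the observed states to bias them. When both occur, a linearly-parametrized system takes the form

$$x_{t+1}=\bar A\phi(x_t)+w_t,\qquad w_t=e_t+k_t,\qquad t=0,\dots,T-1. \tag{1}$$

Here $e_t$ is the noise, $k_t$ is the attack, and $\phi:\mathbb R^n\to\mathbb R^m$ is known. The task is to estimate the rows $\bar a_1^\top,\dots,\bar a_n^\top$ of $\bar A$ from $x_0,\dots,x_T$.

Kim and Lavaei [1] call accuracy in this setting *composite robustness*. Their paper culminates in an error bound for a two-stage estimator [1, Theorem 5], which is the result we reprove. Its original proof passes through a theorem on the first stage and nine lemmas, three of which are proved in [2]. It uses covering nets, deviation inequalities for matrix martingales, and the block martingale small-ball analysis of [4].

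**Contribution.**

1) We replace these tools with a single averaging lemma. Three choices of a scalar function in that lemma give the excitation bound, the Stage I bound, and the Stage II bound.

2) We control the random error and the truncation bias of Stage II by one exponential moment. The retained set depends on the entire trajectory, which the martingale argument of [1] does not address. In our proof this set enters only through a pathwise inequality.

3) We obtain the bound of [1] with two of its three terms improved. We also correct its length condition, which loses all dependence on the confidence level as the attack probability tends to zero.

**Notes on Related Work.** The closest analyses are [1]–[3]. Offsetting the signs of attacks with a share of the clean times is an idea of [3], where it is carried out through auxiliary attacks and a limit. We express it as a dual certificate, in the spirit of [5]. The averaging lemma is a PAC-Bayesian argument with uniform distributions, as in [6], and a similar volume comparison appears in [7]. Lower bounds on sample covariances were obtained by PAC-Bayesian methods in [8] and through truncated second moments in [9]. The negative quadratic term in Stage II is the offset of [10], used for trajectories in [11]. The later papers [12] and [13] treat different models, with partial observations and corrupted observations respectively.

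**Outline.** Section II gives the model. Section III states and proves the theorem, with its lemmas proved in the Appendix. Section IV shows why the length condition needs correcting, and Section V concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $x^{(i)}$ for the $i$th entry of $x$, $z_+=\max\{z,0\}$, and $\mathbb I\{\cdot\}$ for an indicator. Euler's number is $\mathrm e$. We abbreviate $\phi_t=\phi(x_t)$ and set $\phi_{-1}=0$. Unrestricted sums run over $t=0,\dots,T-1$. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

## II. Problem Formulation and Core Assumptions

We work in the model of [1]. Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$, with $\mathcal F_{-1}$ trivial. Let $\mathcal H_t\supseteq\mathcal F_t$ be generated by $x_0$ and $(e_j,k_j)_{j<t}$.

*Assumption 1 (Stability):* The map $\phi$ is $L$-Lipschitz, $\phi(0)=0$, and $r:=L\|\bar A\|<1$.

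*Assumption 2 (Sub-Gaussian Tails):* There are $0<\sigma_e\le\sigma$ such that, for all $t$ and $i$, each of the following is at most $\mathrm e$:

$$\mathbb E\exp\big((x_0^{(i)}/\sigma)^2\big),\qquad \mathbb E\big[\exp\big((w_t^{(i)}/\sigma)^2\big)\mid\mathcal F_t\big],\qquad \mathbb E\exp\big((e_t^{(i)}/\sigma_e)^2\big).$$

*Assumption 3 (Expected Excitation):* For some $\lambda>0$, $\mathbb E[\phi_t\phi_t^\top\mid\mathcal F_{t-1}]\succeq\lambda^2I$ for $t=1,\dots,T$.

***Scenario 1 (Concurrent Noise and Attacks):*** The noise $e_t$ has mean zero and is independent of $(\mathcal H_t,k_t)$. The attack satisfies $\mathbb P(k_t\ne0\mid\mathcal H_t)\le p<1/2$ and is otherwise arbitrary.

This formalizes Scenario 3 of [1], where the noise and the attack indicator are drawn afresh at each time and the adversary sees only the states so far.

Given $\delta\in(0,1]$, put

$$\begin{gathered}s=\sqrt nL\sigma,\qquad K=s/\lambda,\qquad \Lambda=4K\sqrt{\log(6K)},\qquad \gamma=1-2p,\\ \ell=\log\frac{7n}{\delta},\qquad D=\ell+m\log\frac{100K}{1-r},\qquad c=10^{-3}.\end{gathered}$$

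Let $d_0=L\|x_0\|$ and $d_t=L\|w_{t-1}\|$ for $t\ge1$. Assumptions 1 and 2, with convexity of the exponential over the $n$ coordinates, give

$$\|\phi_t-\phi(\bar A\phi_{t-1})\|\le d_t,\qquad \|\phi_t\|\le r\|\phi_{t-1}\|+d_t,\qquad \mathbb E[\exp(d_t^2/s^2)\mid\mathcal F_{t-1}]\le\mathrm e. \tag{2}$$

By Jensen's inequality, $\mathbb E[d_t^2\mid\mathcal F_{t-1}]\le s^2$ and $\mathbb E(e_t^{(i)})^2\le\sigma_e^2$. Taking traces in Assumption 3 gives $m\lambda^2\le\mathbb E(d_0+d_1)^2\le4s^2$. Hence

$$m\le4K^2,\qquad K\ge\tfrac12,\qquad 16K^2\le\Lambda^2\le36K^3. \tag{3}$$

We also use Chernoff's argument. If an adapted sequence $Z_1,\dots,Z_N$ satisfies $\mathbb E[\exp Z_j\mid\text{past}]\le\exp h$, the tower property and Markov's inequality give

$$\mathbb E\exp\sum_{j=1}^NZ_j\le\exp(hN),\qquad \mathbb P\Big(\sum_{j=1}^NZ_j>hN+x\Big)\le\mathrm e^{-x}. \tag{4}$$

## III. Composite Robustness: The Two-Stage Error Bound

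### A. Algorithm Description and Main Theorem

Given thresholds $\beta_1,\beta_2>0$, the estimator of [1] treats each row $i$ as follows.

1. **Stage I.** Choose $\mathring a_i\in\arg\min_a\sum_t|x_{t+1}^{(i)}-a^\top\phi_t|$.
2. **Filtering.** Retain $\mathcal T_i=\{t:|x_{t+1}^{(i)}-\mathring a_i^\top\phi_t|\le\beta_1\|\phi_t\|+\beta_2\}$.
3. **Stage II.** Choose $\tilde a_i\in\arg\min_a\sum_{t\in\mathcal T_i}(x_{t+1}^{(i)}-a^\top\phi_t)^2$.

Let $\Gamma_i=\{t\in\mathcal T_i:k_t^{(i)}\ne0\}$ be the set of undetected attacks.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider Scenario 1 under Assumptions 1–3. Let $\tau=\kappa K^4/(\gamma\lambda)$ with $\kappa\ge10^6$. Let $\beta_1=\alpha_1\tau\sigma_e$ and $\beta_2=\alpha_2\sigma_e$, with $\alpha_1\ge1$ and $\alpha_2>1$. Suppose that*

$$T\ge\frac{CK^4}{\gamma}\max\Big\{\frac{pK^6\ell^2}{\gamma(1-r)^2},\ m\log\frac{100K}{1-r}\Big\} \tag{5}$$

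*and*

$$T\ge C\Lambda^2\ell\ \text{ if } m\ge2,\qquad T\ge C\Lambda^2\ell^2\ \text{ if } m=1. \tag{6}$$

*Then, with probability at least $1-\delta$, for every $i$ and every choice of minimizers,*

$$\|\tilde a_i-\bar a_i\|=\mathcal O\Bigg(\frac{\sigma_e}{\lambda}\sqrt{\frac DT}+\sigma_e\frac{(1+\alpha_1)\tau\sum_{t\in\Gamma_i}\|\phi_t\|^2+\alpha_2\sum_{t\in\Gamma_i}\|\phi_t\|}{T\lambda^2}+\frac{\sigma_e}{\lambda}\mathrm e^{-3\alpha_2^2/8}\Bigg). \tag{7}$$

*Remark 1:* We compare this with [1, Theorem 5], reading the logarithms in its order bounds as at least one. Its thresholds are the ones above, with $\kappa$ an unspecified constant. Its length condition is (5) with $\log(n/\delta)$ in place of $\ell$ and $\sqrt nK$ in place of $100K$, so it implies (5). Its error bound has the same middle term as (7), and its other two terms are

$$\frac\sigma\lambda\sqrt{\frac mT\log\frac{\sqrt nK}{(1-r)\delta}}\qquad\text{and}\qquad\frac{\sigma_e}\lambda\cdot\frac{K\log(n/\delta)}{(\alpha_2-1)(1-r)}.$$

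These dominate ours up to constants, since $\sigma_e\le\sigma$, $K\ge1/2$, and $\mathrm e^{-3\alpha_2^2/8}\le1/\alpha_2$.

*Remark 2:* Condition (6) is absent from the statement in [1]. By (3), it follows from (5), after adjusting the constant, whenever $p=\Omega(K^{-7})$. Section IV shows that it cannot be dropped for arbitrarily small $p$. The proof in [1] itself invokes the stronger requirement $T=\Omega(K^4\ell^2/(1-r)^2)$ of its Lemma 3. It treats that requirement as a consequence of the stated length condition, an implication that fails as $p\to0$.

### B. Local Averaging and Excitation

The first lemma turns an exponential moment bound at each point into a bound over a whole sphere.

**Lemma 1.** *Let $F(u)=\sum_tg_t(u^\top\phi_t)$, where the $g_t:\mathbb R\to\mathbb R$ are random functions such that $g_t(z)+z^2$ is convex. Fix $R>0$, $\epsilon\in(0,1/2]$ and $\theta\in\mathbb R$. If $\mathbb E\exp F(u)\le\exp\theta$ whenever $\|u\|\ge R/2$, then with probability at least $1-\mathrm e^{-\ell}$,*

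$$\sup_{\|u\|=R}F(u)\le\theta+\ell+m\log\frac2\epsilon+\epsilon^2R^2\sum_t\|\phi_t\|^2. \tag{8}$$

For the rest of this section and in the Appendix, assume the hypotheses of Theorem 1 and fix a row $i$. Call $t$ *clean* if $k_t^{(i)}=0$ and *attacked* otherwise. By (3), (5) and (6), we have $T\ge400\Lambda^2D$ once $C$ is large enough.

**Lemma 2.** *With probability at least $1-3\mathrm e^{-\ell}$,*

$$\sum_t\|\phi_t\|^2\le B:=\frac{2Ts^2}{(1-r)^2},\qquad \sum_t|e_t^{(i)}|\le2T\sigma_e,\qquad \sum_t|w_t^{(i)}|\le2T\sigma. \tag{9}$$

On this event, (8) with $\epsilon=(1-r)/(50K)$ becomes

$$\sup_{\|u\|=R}F(u)\le\theta+D+\frac{T\lambda^2R^2}{1250}. \tag{10}$$

We measure excitation on the set

$$\mathcal G=\big\{t\text{ clean}:\ |e_t^{(i)}|\le\sigma_e(\alpha_2+4\|\phi_t\|/\lambda)\big\}.$$

Whether $t\in\mathcal G$ is determined by $\mathcal H_{t+1}$ and does not involve the Stage I estimate.

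**Lemma 3.** *With probability at least $1-4\mathrm e^{-\ell}$, (9) holds and, for all $u\in\mathbb R^m$,*

$$\sum_{t\in\mathcal G}(u^\top\phi_t)^2\ge cT\lambda^2\|u\|^2,\qquad \sum_{t\in\mathcal G}|u^\top\phi_t|\ge\frac{cT\lambda}{\Lambda}\|u\|. \tag{11}$$

### C. Analysis of Two-Stage Estimation

*1) Analysis of Stage I:* The next lemma contains the bound of [1, Theorem 4].

**Lemma 4.** *With probability at least $1-6\mathrm e^{-\ell}$, (9) and (11) hold and*

$$\|\mathring a_i-\bar a_i\|\le\frac{16K\Lambda\sigma_e}{c\gamma\lambda}\le\frac{\tau\sigma_e}2. \tag{12}$$

*2) Analysis of the Filter:* Under (12), the Stage I residual at time $t$ differs from $w_t^{(i)}$ by at most $\tau\sigma_e\|\phi_t\|/2$. Since $\tau/2\ge4/\lambda$, it follows that

$$\mathcal G\subseteq\mathcal T_i\setminus\Gamma_i,\qquad |w_t^{(i)}|\le\sigma_e\big((1+\alpha_1)\tau\|\phi_t\|+\alpha_2\big)\quad\text{for all }t\in\mathcal T_i. \tag{13}$$

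*3) Analysis of Stage II:* The filter may keep or discard a clean time outside $\mathcal G$. We charge each such time the largest contribution it could make, so the filter's decision does not matter.

*Proof of Theorem 1:* Put $X_t=e_t^{(i)}/\sigma_e$ and

$$g_t(z)=\begin{cases}X_tz-z^2,&t\in\mathcal G,\\ X_t^2/4,&t\text{ clean and }t\notin\mathcal G,\\ 0,&t\text{ attacked}.\end{cases}$$

For every $z$, we have $\mathbb E\exp(X_tz)\le\exp(z^2)$. This follows from Jensen's inequality together with $\mathrm e^x\le x+\mathrm e^{x^2}$ if $|z|\le1$, and together with $X_tz\le(X_t^2+z^2)/2$ if $|z|>1$.

A clean time outside $\mathcal G$ has $|X_t|>\alpha_2$. Thus, at every clean time,

$$\exp g_t(z)\le\exp(X_tz-z^2)+\exp(X_t^2-3\alpha_2^2/4).$$

Consequently $\mathbb E[\exp g_t(u^\top\phi_t)\mid\mathcal H_t,k_t]\le1+\mathrm e^{1-3\alpha_2^2/4}$. By (4), Lemma 1 applies with $\theta=T\mathrm e^{1-3\alpha_2^2/4}$.

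Choose $R^2=(\theta+D)/(T\lambda^2)$. With probability at least $1-7\mathrm e^{-\ell}=1-\delta/n$, all of (9)–(13) hold, and we work on this event. Since $X_tz-z^2\le X_t^2/4$ and $\mathcal G\subseteq\mathcal T_i\setminus\Gamma_i$, inequality (10) gives

$$\sum_{t\in\mathcal T_i\setminus\Gamma_i}\big(X_tu^\top\phi_t-(u^\top\phi_t)^2\big)\le F(u)\le2T\lambda^2R^2\qquad\text{for all }\|u\|=R. \tag{14}$$

Suppose $\Delta=\tilde a_i-\bar a_i\ne0$. Set $u=R\Delta/\|\Delta\|$ and $V=\sum_{t\in\mathcal T_i}(u^\top\phi_t)^2$. The normal equations and (14) give

$$\frac{\|\Delta\|}RV=\sum_{t\in\mathcal T_i}w_t^{(i)}u^\top\phi_t\le\sigma_e(V+2T\lambda^2R^2)+R\sum_{t\in\Gamma_i}|w_t^{(i)}|\,\|\phi_t\|.$$

By (11) and (13), $V\ge cT\lambda^2R^2$. Therefore

$$\|\Delta\|\le\Big(1+\frac2c\Big)\sigma_eR+\frac{1}{cT\lambda^2}\sum_{t\in\Gamma_i}|w_t^{(i)}|\,\|\phi_t\|.$$

Inserting the value of $R$ and the bound in (13) yields (7). A union bound over the rows finishes the proof. ∎

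## IV. Failure of the Bound Without a Confidence Term

For $p=0$, the length condition of [1] does not involve $\delta$, and the same is true of the dominant term when $p$ is small enough. The following example shows that this condition alone cannot suffice.

**Proposition 1.** *Fix $n=m$, $q\in(0,1/2]$, $T\ge2$ and $\beta_2\ge2$. There are attack-free systems satisfying Assumptions 1–3 with*

$$L=1,\qquad r=0,\qquad \lambda^2=q,\qquad \sigma^2=\sigma_e^2=1/\log(1+1/q),$$

*for which $\|\tilde a_i-\bar a_i\|$ exceeds any prescribed number with probability at least $q(1-q)^{T-1}$.*

*Proof:* Take $\phi(x)=x$, $\bar A=0$, $x_0=0$ and $k_t=0$. Let $e_t$ be $h_t$ times a uniform vector in $\{\pm1\}^n$, where $h_t=1$ with probability $q$ and $h_t=\varepsilon$ otherwise, all independently. The assumptions hold for all small $\varepsilon>0$.

With probability $q(1-q)^{T-1}$, we have $h_0=\dots=h_{T-2}=\varepsilon$ and $h_{T-1}=1$. For $\varepsilon\le1/T$, the Stage I objective at zero is then at most $2$. Hence all residuals of $\mathring a_i$ are at most $2$, and every sample is retained.

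In the normal equations, the matrix has norm at most $nT\varepsilon^2$ and the right-hand side has norm at least $\sqrt n(\varepsilon-T\varepsilon^2)$. Thus $\|\tilde a_i\|\to\infty$ as $\varepsilon\to0$, whichever minimizers are chosen. ∎

*Remark 3:* Here $\Gamma_i$ is empty, so the bound of [1] can hold only if $q(1-q)^{T-1}\le\delta$. For $\delta\le q^2$, this forces $T\ge\log(1/\delta)/(4q)$. For fixed $n$ we have $\Lambda^2=\mathcal O(1/q)$, so a length of order $\Lambda^2\log(1/\delta)$ is necessary. This matches (6) for $m\ge2$. The second logarithm for $m=1$ is used only in Case 3 of Appendix D, and we do not claim that it is necessary.

## V. Conclusion

In this paper, we derived the two-stage error bound of [1] from one averaging lemma. A clipped square supplies the excitation for both stages, a centered sign sequence controls the $\ell_1$ fit, and an offset linear function controls least squares after filtering. The last step uses no independence between the filter and the data.

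## Appendix

### A. Proof of Lemma 1

Let $\mathcal S=\{v:R/2\le\|v\|\le2R\}$. By Tonelli's theorem and Markov's inequality, with probability at least $1-\mathrm e^{-\ell}$,

$$\int_{\mathcal S}\exp F(v)\,dv\le\mathrm e^{\theta+\ell}\operatorname{vol}(\mathcal S).$$

On this event, take any $u$ with $\|u\|=R$, and let $\mathcal B$ be the ball of radius $\epsilon R$ about $u$. Then $\mathcal B\subseteq\mathcal S$ and $\operatorname{vol}(\mathcal S)\le(2/\epsilon)^m\operatorname{vol}(\mathcal B)$. By Jensen's inequality, the average of $F$ over $\mathcal B$ is at most $\theta+\ell+m\log(2/\epsilon)$.

The function $v\mapsto F(v)+\sum_t((v-u)^\top\phi_t)^2$ is convex, so its value $F(u)$ at the center is at most its average over $\mathcal B$. The added sum is at most $\epsilon^2R^2\sum_t\|\phi_t\|^2$ on $\mathcal B$, which gives (8). ∎

### B. Proof of Lemma 2

By (4), each of $\sum_t(d_t/s)^2$, $\sum_t(e_t^{(i)}/\sigma_e)^2$ and $\sum_t(w_t^{(i)}/\sigma)^2$ is at most $T+\ell\le2T$, except with probability $\mathrm e^{-\ell}$. The Cauchy–Schwarz inequality gives the last two claims. The first follows because (2) and Minkowski's inequality give

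$$(1-r)\Big(\sum_t\|\phi_t\|^2\Big)^{1/2}\le\Big(\sum_td_t^2\Big)^{1/2}.\qquad∎$$

### C. Proof of Lemma 3

Let $b=\lambda\Lambda=4s\sqrt{\log(6K)}\ge4s$. We first show that, for $t\ge1$ and every $\mathcal F_{t-1}$-measurable unit vector $v$,

$$\mathbb E\big[\min\{(v^\top\phi_t)^2,b^2\}\mid\mathcal F_{t-1}\big]\ge\lambda^2/4. \tag{15}$$

Condition on $\mathcal F_{t-1}$. Put $y=v^\top\phi_t$ and $\mu=v^\top\phi(\bar A\phi_{t-1})$, so that $|y-\mu|\le d_t$ by (2).

If $|\mu|>b/2$, then $\mathbb E\min\{|y|,b\}\ge b/2-s\ge s\ge\lambda/2$, which implies (15).

Otherwise $|y|\le\min\{|y|,b\}+(d_t-b/2)_+$. Using $x_+\le\mathrm e^{x-1}$ and (2), we get

$$\mathbb E(d_t-b/2)_+^2\le\mathbb E(d_t^2-b^2/4)_+\le s^2\mathrm e^{-b^2/(4s^2)}=\frac{s^2}{(6K)^4}\le\frac{\lambda^2}4.$$

Since $\mathbb Ey^2\ge\lambda^2$, Minkowski's inequality gives (15).

Now let $\eta_t=\mathbb I\{t\in\mathcal G\}$ and $g_t(z)=-\eta_t\min\{z^2,1\}$, so that $g_t(z)+z^2$ is convex. Fix $u$ with $\|u\|\ge1/b$. Put $v=u/\|u\|$ and

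$$Y_t=\min\{(v^\top\phi_t)^2/b^2,1\}\,\mathbb I\{\|\phi_t\|\ge\lambda/4\}\in[0,1].$$

Then $F(u)\le-\sum_t\eta_tY_t$. For $t\ge1$, (15) gives $\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge(\frac14-\frac1{16})/\Lambda^2$. Since $\mathrm e^{-x/4}\le1-x/5$ on $[0,1]$,

$$\mathbb E[\mathrm e^{-Y_t/4}\mid\mathcal F_{t-1}]\le\exp\big(-3/(80\Lambda^2)\big).$$

When $Y_t>0$, the threshold defining $\mathcal G$ exceeds $2\sigma_e$. Scenario 1 and Chebyshev's inequality then give $\mathbb P(\eta_t=1\mid\mathcal H_t)\ge\frac12\cdot\frac34$. Hence

$$\mathbb E[\mathrm e^{-2\eta_tY_t}\mid\mathcal H_t]\le1-\tfrac38(1-\mathrm e^{-2Y_t})\le1-Y_t/4\le\mathrm e^{-Y_t/4}.$$

By the Cauchy–Schwarz inequality and (4),

$$\mathbb E\,\mathrm e^{F(u)}\le\Big(\mathbb E\,\mathrm e^{\sum_t(Y_t/4-2\eta_tY_t)}\cdot\mathbb E\,\mathrm e^{-\sum_tY_t/4}\Big)^{1/2}\le\exp\Big(-\frac{3(T-1)}{160\Lambda^2}\Big)\le\exp\Big(-\frac T{100\Lambda^2}\Big).$$

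Apply (10) with $R=2/b$, recalling that $D\le T/(400\Lambda^2)$. With probability at least $1-4\mathrm e^{-\ell}$, (9) holds and every unit vector $v$ satisfies

$$\sum_{t\in\mathcal G}\min\{(v^\top\phi_t)^2,b^2\}\ge-\frac{b^2}4F\Big(\frac{2v}b\Big)\ge\frac{T\lambda^2}4\Big(\frac1{100}-\frac1{400}-\frac4{1250}\Big)\ge cT\lambda^2.$$

Both parts of (11) follow, since $\min\{y^2,b^2\}$ is at most $y^2$ and at most $b|y|$. ∎

### D. Proof of Lemma 4

The second inequality in (12) holds because (3) gives $K\Lambda\le17K^4$. For the first, work on the event of Lemma 3. Put $u=\mathring a_i-\bar a_i$ and $\chi_t=\mathbb I\{t\text{ attacked}\}$. Optimality of $\mathring a_i$ gives

$$\sum_t\big(|w_t^{(i)}-u^\top\phi_t|-|w_t^{(i)}|\big)\le0. \tag{16}$$

Case 1 is the main argument. The other two cover rare attacks, for which the first term of (5) may give no information.

**Case 1:** $p\ge1/(8\Lambda^2)$. Define

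$$\zeta_t=\chi_t\operatorname{sgn}(w_t^{(i)})-(1-\chi_t)\frac{\mathbb E[\chi_t\operatorname{sgn}(w_t^{(i)})\mid\mathcal H_t]}{\mathbb P(\chi_t=0\mid\mathcal H_t)},\qquad S=\sum_t\zeta_t\phi_t.$$

Then $\mathbb E[\zeta_t\mid\mathcal H_t]=0$ and $|\zeta_t|\le1$. At clean times, $|\zeta_t|\le p/(1-p)\le1-\gamma$. For every $z$,

$$|w_t^{(i)}-z|-|w_t^{(i)}|\ge-\zeta_tz+(1-\chi_t)\big(\gamma|z|-2|e_t^{(i)}|\big),$$

by the subgradient inequality at attacked times and the triangle inequality at clean times. Summing and using (16), (9) and (11), we obtain

$$\Big(\frac{c\gamma T\lambda}\Lambda-\|S\|\Big)\|u\|\le4T\sigma_e. \tag{17}$$

Since $\mathbb E[\mathrm e^{\zeta_tz}\mid\mathcal H_t]\le\cosh z\le\mathrm e^{z^2/2}$, Lemma 1 applies to $g_t(z)=\zeta_tz-z^2/2$ with $\theta=0$. Take $\epsilon=1/2$ and $R^2=(m+\ell)/B$. Outside a further event of probability at most $\mathrm e^{-\ell}$,

$$R\|S\|\le\ell+m\log4+\tfrac34R^2B\le3(m+\ell).$$

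By (3), $m+\ell=\mathcal O(K^2\ell)$ and $\Lambda^2\le8p\Lambda^4=\mathcal O(pK^6)$. Thus

$$\Big(\frac{\Lambda\|S\|}{c\gamma T\lambda}\Big)^2\le\frac{18\Lambda^2K^2(m+\ell)}{c^2\gamma^2(1-r)^2T}=\mathcal O\Big(\frac{pK^{10}\ell}{\gamma^2(1-r)^2T}\Big),$$

which is at most $1/4$ by (5). Now (17) gives $\|u\|\le8\Lambda\sigma_e/(c\gamma\lambda)$.

**Case 2:** $p<1/(8\Lambda^2)$ and $m\ge2$. Here the noise must supply the excitation, so it cannot be much smaller than the attacks. Choose an $\mathcal F_0$-measurable unit vector $v$ orthogonal to $\phi(\bar A\phi_0)$. Then $|v^\top\phi_1|\le d_1$, and (15) gives

$$\lambda^2/4\le\mathbb E\min\{d_1^2,b^2\}\le L^2\mathbb E\|e_0\|^2+pb^2\le nL^2\sigma_e^2+\lambda^2/8.$$

Hence $\sigma\le3K\sigma_e$. By (16) and (9),

$$\sum_t|u^\top\phi_t|\le2\sum_t|w_t^{(i)}|\le12TK\sigma_e.$$

Then (11) gives $\|u\|\le12K\Lambda\sigma_e/(c\lambda)$.

**Case 3:** $p<1/(8\Lambda^2)$ and $m=1$. A scalar feature grows too slowly for rare attacks to carry much of its total mass. Put $y_t=|\phi_t|$, $Y=\sum_ty_t$, $y_*=\max_{t<T}y_t$ and $\ell'=\ell+2\log T$.

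We have $T\ge C\max\{K^4,\Lambda^2\ell^2\}$ and $K\Lambda\le\min\{6K^{5/2},\Lambda^2\}$. For large $C$, these imply $cT\ge200K\Lambda\ell'^2$. By (11), $Y\ge cT\lambda/\Lambda\ge200s\ell'^2$.

By (2), $\mathbb E[\mathrm e^{d_t/s}\mid\mathcal F_{t-1}]\le\mathrm e$. Also $\mathbb E[\mathrm e^{\chi_tx}\mid\mathcal H_t]\le\mathrm e^{2px}$ for $x\in[0,1]$. Apply (4) and union bounds. Outside a further event of probability at most $2\mathrm e^{-\ell}$,

$$\sum_{t\in J}d_t\le s(|J|+\ell'),\qquad \sum_t(\chi_t-2p)\min\{y_t/h,1\}\le\ell' \tag{18}$$

for all intervals $J\subseteq\{0,\dots,T-1\}$ and all $h\in\{s,2s,\dots,T^2s\}$.

Let $y_*$ be attained at $t_*$. By (2) and (18), $y_{t_*-j}\ge y_*-s(j+\ell')$ for $0\le j\le t_*+1$. Since $y_{-1}=0$, we get $y_*\le s(T+\ell')\le T^2s$ and

$$Y\ge\sum_{j\ge0}(y_*-s\ell'-sj)_+\ge\frac{(y_*-s\ell')_+^2}{2s}.$$

Take $h=s\lceil y_*/s\rceil\le2s\ell'+\sqrt{2sY}$ in (18). Since $p\le1/32$,

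$$\sum_t\chi_ty_t\le2pY+2s\ell'^2+\ell'\sqrt{2sY}\le Y/4.$$

Finally, (16), the triangle inequality and (9) give

$$\frac{|u|Y}2\le|u|\Big(Y-2\sum_t\chi_ty_t\Big)\le2\sum_t|e_t^{(i)}|\le4T\sigma_e,$$

so $|u|\le8\Lambda\sigma_e/(c\lambda)$.

In each case (12) follows, because $K\ge1/2$ and $\gamma\le1$. ∎
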